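\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\f}{\bm f}
\newcommand{\g}{\bm g}
\newcommand{\x}{\bm x}
\newcommand{\N}{\bm N}
\newcommand{\Hr}{\mathcal H_{\bm r}}
\newcommand{\Hb}{\overline{\mathcal H}_{\bm r}}
\newcommand{\Tr}{\mathfrak T_{\bm r}}
\newcommand{\dt}{\Delta t}
\newcommand{\dist}{\operatorname{dist}}

\title{Zero-stability of linear multistep methods\\ under fixed-rank tensor truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which linear multistep methods remain stable when every step is
followed by a truncation to a fixed hierarchical Tucker rank. For truncation by
the root-to-leaves high-order singular value decomposition (HOSVD), we show that
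the only strongly stable methods whose stability constant is polynomial in the
dimension $d$, over all dimension trees, are those of Adams type. Under
smoothness and low-rank approximability assumptions, these methods have an error
constant $O(\sqrt d)$, independent of ranks and singular values. Every other
strongly stable method can amplify starting errors for the equation $d\f/dt=0$ on
a linear tree by any prescribed power of $d$ with bounded ranks, and by $e^{cd}$
with growing ranks. Best truncation behaves differently. It gives error
constants independent of $d$ for the backward differentiation formulas of
order two and three, while those of order five and six diverge exponentially on
$3\times3$ and $2\times 2$ matrices, respectively.

\medskip\noindent
\textbf{Keywords} Step-truncation methods $\cdot$ Linear multistep methods
$\cdot$ Zero-stability $\cdot$ Low-rank tensor manifolds $\cdot$ Hierarchical
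Tucker format
\end{abstract}

\section{Introduction}
\label{sec:intro}

The discretization of an evolution equation in $d$ space variables on a tensor
product grid leads to a system
\begin{equation}
\label{ode}
\frac{d\f(t)}{dt}=\N(\f(t)),\qquad
\f:[0,T]\to\mathbb R^{n_1\times\cdots\times n_d},
\end{equation}
whose solution is usually too large to store. A step-truncation method
advances a low-rank approximation of $\f$ with a standard time-stepping formula,
and then applies an operator $\Tr$ that reduces the rank to $\bm r$. With a
linear $s$-step formula this reads
\begin{equation}
\label{scheme}
\x_k=\sum_{j=1}^s a_j\f_{k-j}+\dt\, b_0\N(\x_k)+\dt\sum_{j=1}^s b_j\N(\f_{k-j}),
\qquad \f_k=\Tr(\x_k),
\end{equation}
where $\f_k$ approximates $\f(t_k)$ and $t_k=k\dt$. Following Rodgers, Dektor and
Venturi \cite{RDV}, we call the scheme B-ST if $\Tr$ is the best truncation, and
SVD-ST if $\Tr$ is the high-order singular value decomposition (HOSVD).

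Two results of \cite{RDV} are the starting point of this work. The first is
that the local error of SVD-ST is at most $\sqrt{2d-3}$ times that of B-ST, up to
a term of the order of the untruncated local error. The second is that
Adams--Bashforth schemes of order $p$ keep their order if the rank is raised
whenever the truncation error would exceed $M\dt^{p+1}$. Under that rule the
truncation is a small perturbation by construction, and Dahlquist's theory
\cite{Dahlquist,HNW} gives the same conclusion for every zero-stable formula.
The argument is not available when the rank is fixed, or has reached the limit
set by the memory. It is then natural to ask whether zero-stability is still
sufficient, and whether B-ST and SVD-ST are still comparable.

For fixed rank, the relevant estimates have the form
\begin{equation}
\label{robust}
\|\f_k-\f(t_k)\|_2\le C(\delta+E+\dt^p),
\end{equation}
where $\delta$ is the starting error, $E$ bounds the component of $\N$ normal to
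the tensor manifold, and $C$ does not depend on small singular values. Such
\emph{robust} estimates were proved for projector splitting in \cite{KLW}, and for
projected Runge--Kutta methods by Kieri and Vandereycken \cite{KV}. They do not
follow from classical convergence, as the counterexample of Zhang \cite{Zhang}
for Strang splitting shows. For multistep formulas, the classical theory of
projection onto a smooth manifold \cite{Eich} gives constants that depend on the
curvature, hence on the singular values. Rodgers and Venturi
\cite[Theorem 3.1]{RV} proved that truncation preserves the stability of an explicit
multistep discretization of a linear problem if its companion matrix has
Euclidean norm $1+O(\dt)$. This is commonly summarized by saying that
step-truncation inherits linear stability \cite{Review}, but the hypothesis is
much stronger than the root condition. Recent results that control both error and
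rank \cite{BDS,DSZ} concern one-step methods. We are not aware of earlier work that
decides which multistep formulas satisfy \eqref{robust}.

We show that both questions have a negative answer, and that Adams formulas play
a special role. A formula is of \emph{Adams type} if $a_1=1$ and
$a_2=\cdots=a_s=0$. Our main result (Corollary~\ref{cor:barrier}) is that, among
strongly stable formulas, these are exactly the ones for which SVD-ST has a
stability constant polynomial in $d$ over all dimension trees. For every other
strongly stable formula the worst-case constant, taken over all ranks, grows at
least exponentially with $d$ on the linear tree. This includes the backward differentiation formulas
BDF2 and BDF3, although we prove that they satisfy \eqref{robust} with B-ST,
with a constant independent of $d$. A factor $\sqrt{2d-3}$ between two truncation
operators can therefore become an exponential factor between the two
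integrators. For BDF5 and BDF6 even best truncation of small matrices destroys
zero-stability.

Section~\ref{sec:setting} fixes the notation. In section~\ref{sec:convergence} we
give a sufficient condition for \eqref{robust}. The counterexamples for BDF5 and
BDF6 are in section~\ref{sec:bdf}, and the lower bound for SVD-ST is in
section~\ref{sec:svd}. In section~\ref{sec:classification} we deduce the
classification and describe its limits.

\section{Multistep integration of time-dependent tensors}
\label{sec:setting}

\subsection{Truncation operators}

Let $\Hr$ be the manifold of tensors with hierarchical Tucker rank
$\bm r=\{r_\alpha\}$ on a dimension tree $\mathcal T_d$, $d\geq 2$. Its closure $\Hb$ consists
of the tensors of rank at most $\bm r$ \cite{UV}. We refer to the tree, the ranks and the
mode sizes together as a \emph{format}. The norm $\|\cdot\|_2$ is the Euclidean
(Frobenius) norm. A map $\Tr$ with values in $\Hb$ is \emph{quasi-optimal with
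constant} $\kappa\ge1$ if
\begin{equation}
\label{quasi}
\|\x-\Tr(\x)\|_2\le\kappa\dist(\x,\Hb)\qquad\text{for all }\x .
\end{equation}
The best truncation $\Tr^{\rm best}$ has $\kappa=1$. The root-to-leaves HOSVD is
\begin{equation}
\label{hosvd}
\Tr^{\rm SVD}(\x)=\cdots\prod_{\alpha\in\mathcal T_d^2}\bm P_\alpha
\prod_{\alpha\in\mathcal T_d^1}\bm P_\alpha\,\x ,
\end{equation}
where $\mathcal T_d^1,\mathcal T_d^2,\ldots$ are the layers of the tree below the root,
and $\bm P_\alpha$ is the orthogonal projection onto $r_\alpha$ leading left
singular vectors of the $\alpha$-matricization of $\x$. Grasedyck
\cite{Grasedyck} proved that this map takes values in $\Hb$ and satisfies
\eqref{quasi} with $\kappa=\sqrt{2d-3}$. For matrices, both operators are the
truncated SVD whenever the latter is unique. All our results hold for any choice of
singular vectors or best approximations.

\subsection{Multistep formulas}

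We assume that the formula in \eqref{scheme} has order $p\ge1$. In particular
$\sum_ja_j=1$, and
\begin{equation}
\label{cdef}
1-\sum_{j=1}^sa_jz^j=(1-z)\,c(z),\qquad c(z)=\sum_{n=0}^{s-1}c_nz^n,\qquad
c_n=\sum_{j>n}a_j .
\end{equation}
Note that $c_0=1$. The formula is \emph{strongly stable} if $c(z)\neq0$ for
$|z|\le1$, that is, if all its parasitic roots lie strictly inside the unit disk.
It is of Adams type if and only if $c\equiv1$. For a strongly stable formula we set
\begin{equation}
\label{chi}
\chi=\max_{|z|=1}\left|1-\frac1{c(z)}\right| .
\end{equation}
Thus $\chi=0$ for formulas of Adams type, and $\chi<1$ if and only if
$\operatorname{Re}c>1/2$ on the unit circle. The starting values
$\f_0,\dots,\f_{s-1}$ always belong to $\Hb$, and
\[
\delta=\max_{0\le k<s}\|\f_k-\f(t_k)\|_2 .
\]
For $\N=0$ the scheme reduces to
\begin{equation}
\label{zero}
\f_k=\Tr\Big(\sum_{j=1}^sa_j\f_{k-j}\Big).
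\end{equation}
Our negative results concern \eqref{zero}. They do not depend on the coefficients
$b_j$, so they apply to explicit and implicit formulas alike, and no restriction on
$\dt$ removes them.

\section{Convergence of fixed-rank multistep schemes}
\label{sec:convergence}

Fix $R>0$, and let $\mathcal U$ be the set of tensors within distance $R$ of the curve
$\f([0,T])$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $\N$ is of class $C^p$ and Lipschitz with constant $L$. Every solution
$\bm y$ of $\bm y'=\N(\bm y)$ satisfies $\|\bm y^{(p+1)}(t)\|_2\le K$ whenever
$\bm y(t)\in\mathcal U$.
\item[(A2)] For every $\g\in\Hb\cap\mathcal U$ we have
$\liminf_{\tau\downarrow0}\tau^{-1}\dist(\g+\tau\N(\g),\Hb)\le E$.
\end{itemize}
At a point of $\Hr$, the limit in (A2) is the norm of the normal component of
$\N(\g)$. Hence (A2) is the low-rank approximability condition of \cite{KV,RDV},
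written so that it also makes sense at tensors of lower rank. We denote by
$\varphi_t$ the flow of $\N$.

\begin{lemma}[Distance of the flow from the tensor manifold]
\label{lem:flow}
Assume {\rm(A1)--(A2)}, $L\dt\le1/2$ and $8E\dt\le R$. If $\g\in\Hb$ and
$\|\g-\f(t)\|_2\le R/4$ for some $t\in[0,T-\dt]$, then
$\dist(\varphi_{\dt}(\g),\Hb)\le2E\dt$.
\end{lemma}

This is a quantitative form of the classical criterion for flow invariance
\cite{Brezis}. A proof is given in Appendix~\ref{app:flow}. For a one-step method,
the lemma bounds each truncation error directly, which is the approach of \cite{KV}.
For a multistep method, earlier truncation errors reappear in $\x_k$ and cause new
ones. We control this feedback by a small-gain argument \cite{Zames}, in the spirit
of the frequency-domain analysis of multistep methods in \cite{NO}.

\begin{theorem}[Global error for fixed-rank multistep schemes]
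\label{thm:convergence}
Fix a strongly stable formula of order $p\ge 1$ and a number $\vartheta\in(0,1)$. There
are constants $C,h_0>0$, depending only on the formula and on $\vartheta$, with the
following property. Assume {\rm(A1)--(A2)}, and let $\Tr$ satisfy \eqref{quasi}
with
\[
\kappa\chi\le\vartheta,\qquad \kappa L\dt\le h_0 .
\]
Then the solution of \eqref{scheme} satisfies
\begin{equation}
\label{bound}
\max_{t_k\le T}\|\f_k-\f(t_k)\|_2\le Ce^{LT}\big(\delta+\kappa T(E+K\dt^p)\big),
\end{equation}
provided that the right hand side is at most $R/4$.
\end{theorem}

\begin{proof}
We take $C\ge2$, and $h_0$ so small that $(s+|b_0|)L\dt\le1/2$. Then $\x_k$ is well
defined, $8E\dt\le R$, and the bound in \eqref{bound} holds for $k<s$. Let $n\ge s$ with $t_n\le T$, and
suppose that the bound holds for all $k<n$. The constants $C_i$ and those in the $O$-terms
below depend only on the formula and on $\vartheta$. Define
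\[
\bm\eta_k=\f_k-\varphi_{\dt}(\f_{k-1}),\qquad
\bm v_k=\sum_{i=1}^{s-1}c_i\bm\eta_{k-i},\qquad
\bm q_k=\bm\eta_k+\bm v_k,\qquad
S_k=\sum_{i=1}^{s-1}\|\bm\eta_{k-i}\|_2
\]
for $k\geq 1$, with $\bm\eta_k=0$ for $k\le0$. For $k<s$ we have $\|\bm\eta_k\|_2\le3\delta$, and so
$\|\bm q_k\|_2=O(\delta)$.

Let $s\le k\le n$, and let $\bm y$ be the solution with $\bm y(t_{k-1})=\f_{k-1}$. It
stays in $\mathcal U$ on $[t_{k-s},t_k]$. Put $\bm w_j=\f_{k-j}-\bm y(t_{k-j})$, so that
$\bm w_1=0$. For $1\le j<s$, the tensors $\varphi_{\dt}(\f_{k-j-1})$ and $\bm y(t_{k-j})$
differ by $\bm w_j-\bm\eta_{k-j}$, and their images under $\varphi_{-\dt}$ differ by
$\bm w_{j+1}$. Since $\varphi_{-\dt}-\mathrm{id}$ has Lipschitz constant at most
$e^{L\dt}-1$, induction on $j$ gives
\[
\bm w_j=-\sum_{i=1}^{j-1}\bm\eta_{k-i}+O(L\dt\,S_k),\qquad\text{hence}\qquad
\sum_{j=1}^sa_j\bm w_j=-\bm v_k+O(L\dt\,S_k).
\]
The values of $\bm y$ satisfy the multistep formula up to a defect $O(K\dt^{p+1})$.
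Subtracting this relation from the one for $\x_k$, and using $|b_0|L\dt\le1/2$, we
first obtain $\|\x_k-\bm y(t_k)\|_2=O(S_k+K\dt^{p+1})$, and then
\[
\x_k=\varphi_{\dt}(\f_{k-1})-\bm v_k+\bm\omega_k,\qquad
\|\bm\omega_k\|_2=O(L\dt\,S_k+K\dt^{p+1}).
\]
By Lemma~\ref{lem:flow}, $\dist(\x_k,\Hb)\le\|\bm v_k\|_2+\|\bm\omega_k\|_2+2E\dt$. As
$\f_k-\x_k=\bm q_k-\bm\omega_k$, inequality \eqref{quasi} yields
\begin{equation}
\label{loop}
\|\bm q_k\|_2\le\kappa\|\bm v_k\|_2+C_1\kappa\dt\,(LS_k+E+K\dt^p),\qquad s\le k\le n .
\end{equation}

Next, choose $\lambda>1$ such that $c$ has no zero in $|z|\le\lambda$ and
\[
\max_{|z|=\lambda}|1-1/c(z)|\le\frac{1+\vartheta}{2\vartheta}\,\chi .
\]
This is possible by continuity if $\chi>0$, and it is trivial if $\chi=0$. For a
sequence $\bm q$ write $[\bm q]^2=\sum_{k=1}^n\lambda^{2(k-n)}\|\bm q_k\|_2^2$. The
sequences $\bm\eta$ and $\bm v$ are the causal convolutions of $\bm q$ with the Taylor
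coefficients of $1/c$ and $1-1/c$. Parseval's identity on $|z|=\lambda$, applied to
$\bm q_1,\dots,\bm q_n$ extended by zero, gives $[\bm\eta]\le C_2[\bm q]$ and
$\kappa[\bm v]\le\frac12(1+\vartheta)[\bm q]$. With \eqref{loop} and the bound for
$k<s$, we find
\[
[\bm q]\le\Big(\frac{1+\vartheta}2+C_3\kappa L\dt\Big)[\bm q]
+C_3\big(\lambda^{-n}\delta+\kappa\dt(E+K\dt^p)\big).
\]
If $C_3h_0\le(1-\vartheta)/4$, it follows that
\[
\|\bm\eta_n\|_2\le[\bm\eta]\le C_4\big(\lambda^{-n}\delta+\kappa\dt(E+K\dt^p)\big).
\]
The same estimate holds with any smaller index in place of $n$. Finally,
\[
\|\f_n-\f(t_n)\|_2\le e^{LT}\Big(\delta+\sum_{k=1}^n\|\bm\eta_k\|_2\Big),
\]
which gives the bound at step $n$ with $C=2+C_4\lambda/(\lambda-1)$.
\end{proof}

\subsection{Adams schemes}
\label{sec:adams}

For formulas of Adams type $\chi=0$, so Theorem~\ref{thm:convergence} applies to
every quasi-optimal truncation. In particular, SVD-ST satisfies \eqref{bound} with
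$\kappa=\sqrt{2d-3}$ in every format. The constant $C$ does not depend on $d$, the
ranks, the mode sizes or the singular values.

\subsection{BDF2, BDF3 and a strong stability preserving scheme}
\label{sec:examples}

For B-ST it is enough that $\operatorname{Re}c>1/2$ on the unit circle. By the
minimum principle, this also implies strong stability. We check the condition for
BDF2, BDF3 and the second-order strong stability preserving (SSP) formula
$\x_k=\frac34\f_{k-1}+\frac14\f_{k-3}+\frac32\dt\N(\f_{k-1})$. Formulas of the last kind
are used in low-rank Vlasov solvers \cite{GQ}. With $\xi=\operatorname{Re}z$ and
$|z|=1$,
\[
\begin{array}{lll}
\text{BDF2:}& c=1-\frac13z, & \operatorname{Re}c\ge\frac23,\\[4pt]
\text{BDF3:}& c=1-\frac7{11}z+\frac2{11}z^2,\quad &
\operatorname{Re}c=\frac1{11}(9-7\xi+4\xi^2)\ge\frac{95}{176},\\[4pt]
\text{SSP:}& c=1+\frac14z+\frac14z^2, &
\operatorname{Re}c=\frac14(3+\xi+2\xi^2)\ge\frac{23}{32}.
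\end{array}
\]
With best truncation these three schemes therefore satisfy \eqref{bound} with
$\kappa=1$ in every format. For BDF2 we have $\chi=1/2$, so the theorem also covers
SVD-ST for $d\le3$.

\section{Instability of B-ST for BDF5 and BDF6}
\label{sec:bdf}

The formulas BDF5 and BDF6 are strongly stable, with coefficients
\[
(a_j)=\tfrac1{137}(300,-300,200,-75,12),\qquad
(a_j)=\tfrac1{147}(360,-450,400,-225,72,-10).
\]
The truncated SVD never increases the norm of a matrix. Nevertheless the combination
is unstable. A singular value that has been discarded returns at the next step with a
larger modulus, and displaces another one.

\begin{theorem}[Exponential divergence with best truncation]
\label{thm:bdf}
Let $n=3$ for BDF5 and $n=2$ for BDF6. The recursion \eqref{zero}, with best truncation
of $n\times n$ matrices to rank $n-1$, has a solution of constant rank $n-1$ such
that
\[
\|\f_k\|_2=\lambda^k\|\f_0\|_2\qquad(k\ge0),
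\]
where $\lambda>1.1$ for BDF5 and $\lambda>1.5$ for BDF6. The best truncation is
unique at every step.
\end{theorem}

\begin{proof}
Let $v=\lambda^{-n}$. We look for a real sequence $(y_k)_{k\in\mathbb Z}$ with $y_0=0$,
$y_1=1$ and $y_{k-n}=-vy_k$, such that $\hat y_k=\sum_ja_jy_{k-j}$ satisfies
\begin{equation}
\label{orbit}
\hat y_k=y_k\quad\text{and}\quad \lambda^{-n}|\hat y_n|<\lambda^{-k}|y_k|
\qquad(1\le k<n).
\end{equation}
Given such a sequence, put
$\f_k=\operatorname{diag}(y_k,\lambda y_{k-1},\dots,\lambda^{n-1}y_{k-n+1})$. The matrix
$\sum_ja_j\f_{k-j}$ has the same form with $\hat y$ in place of $y$. The sequences
$\lambda^{-k}|y_k|$ and $\lambda^{-k}|\hat y_k|$ have period $n$. By \eqref{orbit}, the
diagonal entry of smallest modulus is the one where the index of $\hat y$ is divisible by
$n$, and removing it gives $\f_k$. Periodicity also gives
$\|\f_k\|_2=\lambda^k\|\f_0\|_2$.

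For BDF6 the equation $\hat y_1=1$ reads $450v-225v^2+10v^3=147$. The left hand side is
$144.64$ at $v=0.4$ and exceeds $147.3$ at $v=0.41$. Thus there is a root in $(0.4,0.41)$,
for which
\[
0<\hat y_2=\frac{360-400v+72v^2}{147}<1.45<1.5<\lambda .
\]
For BDF5 the equations $\hat y_1=1$ and $\hat y_2=y_2$ read
\[
(300v+12v^2)\,y_2=137+200v,\qquad (137+200v)\,y_2=300+75v .
\]
Eliminating $y_2$ gives $900v^3-13900v^2+35200v-18769=0$. This polynomial is negative at
$v=0.7$ and positive at $v=0.75$. For a root between these values we have $\lambda>1.1$,
$1.24<y_2<1.28$, and
\[
0<\hat y_3=\frac{(300+75v)y_2-300-12v}{137}<1.08<\min(\lambda^2,\lambda y_2).
\]
In both cases \eqref{orbit} holds.
\end{proof}

\begin{remark}
The recursion \eqref{zero} is homogeneous. Multiplying the starting values by any
power of $\dt$ gives approximations of the zero solution whose error at time $T$ tends to
infinity as $\dt\to0$. The phenomenon also occurs at every larger rank: the block
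matrices $\operatorname{diag}(\bm I,\varepsilon\f_k)$ solve \eqref{zero} until the second block
has grown to order one, which takes $O(\log(1/\varepsilon))$ steps. Theorem~\ref{thm:bdf}
shows in particular that the norm hypothesis of \cite[Theorem 3.1]{RV} cannot be replaced by power
boundedness of the companion matrix.
\end{remark}

\section{Instability of SVD-ST in high dimensions}
\label{sec:svd}

If $\chi>0$, the condition $\kappa\chi<1$ fails for $\kappa=\sqrt{2d-3}$ once $d$ is large.
We now show that this reflects the behavior of the scheme itself. We use the
\emph{linear tree}, whose nodes are the leaves and the sets $\{1,\dots,\gamma\}$. This
is the tree of the tensor train format \cite{Oseledets}.

\begin{theorem}[Amplification of starting errors by SVD-ST]
\label{thm:svd}
Suppose that some coefficient $c_n$ in \eqref{cdef} is different from $0$ and $1$.
Then there is a constant $\nu$, depending only on $a_1,\dots,a_s$, with the following
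property. For all integers $J\ge s$ and $d\ge\nu J$ there exist a format on the linear
tree with $d$ modes, with all ranks and mode sizes at most $3^{J+s}$, a tensor
$\g\in\Hr$, and starting values $\f_0=\g,\f_1,\dots,\f_{s-1}\in\Hb$ with $\delta>0$, such
that SVD-ST applied to $d\f/dt=0$, $\f(0)=\g$, gives
\begin{equation}
\label{lower}
\|\f_J-\g\|_2\ge\Big(\frac d{\nu J}\Big)^{\frac{J-s+1}{2s}}\delta
\qquad\text{and}\qquad
\|\f_J-\g\|_2\ge\frac{\|\g\|_2}{\sqrt2}.
\end{equation}
\end{theorem}

Taking $J$ large and fixed, we obtain an amplification by any prescribed power of $d$, with
ranks and mode sizes bounded as $d\to\infty$. Taking $J=\lfloor d/(2\nu)\rfloor$, we
obtain an amplification $e^{cd}$ for some $c>0$ and all large $d$. In the second case the ranks also
grow exponentially.

The tensor $\g$ will be a direct sum of $J$ generations of rapidly increasing size. Each
generation contains many weak terms, placed to the left and to the right of the
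weak terms of all later generations. Removing them changes both its left and its right
factor by a relative amount of order one. The multistep formula then combines the old and
the new version of this generation, which doubles its rank in between. The additional singular
values displace the weak terms of later and much larger generations, and the process repeats.

The fact that the HOSVD can be made to discard a different term in each of many
matricizations was used by Fahrbach and Ghadiri \cite{FG} to prove that its
quasi-optimality constant is sharp in the Tucker format. Here the multistep formula
makes such losses multiply from one step to the next.

\subsection{The HOSVD on the linear tree}

For $1\le\gamma<d$, let $\x^{(\gamma)}$ be the matricization of $\x$ with row modes
$1,\dots,\gamma$. We call $\gamma$ a \emph{cut}, and we define the norm
\[
|\x|=\max_{1\le\gamma<d}\sigma_1(\x^{(\gamma)}),
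\]
where $\sigma_1$ is the largest singular value. In our formats the leaf ranks are equal to the
mode sizes. The leaf projections in \eqref{hosvd} are then identities, and
$\Tr^{\rm SVD}(\x)=\bm P_1\bm P_2\cdots\bm P_{d-1}\x$, where $\bm P_\gamma$ acts on the
first $\gamma$ modes.

\begin{lemma}[Contraction of all matricizations]
\label{lem:contraction}
For each cut $\gamma$, let $\bm P_\gamma$ be the orthogonal projection onto the span of
some left singular vectors of $\x^{(\gamma)}$, and let $\bm y=\bm P_1\cdots\bm P_{d-1}\x$.
Then $|\bm y|\le|\x|$. Moreover, $\bm y$ does not change if the singular vectors with
singular value zero are omitted from the $\bm P_\gamma$.
\end{lemma}

\begin{proof}
Let $\bm Q_\gamma$ be the orthogonal projection, acting on the modes $\gamma+1,\dots,d$, onto
the corresponding right singular vectors with nonzero singular value. Then
$\bm P_\gamma\x=\bm Q_\gamma\x$. For $\gamma'\le\gamma$, the operators $\bm P_{\gamma'}$ and
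$\bm Q_\gamma$ act on disjoint sets of modes, so they commute. By downward induction on $\gamma$,
\[
\bm y=\bm P_1\cdots\bm P_\gamma\,\bm Q_{d-1}\cdots\bm Q_{\gamma+1}\,\x
\qquad(0\le\gamma<d).
\]
For $\gamma\ge1$ this expresses $\bm y^{(\gamma)}$ as $\x^{(\gamma)}$ multiplied on both sides by
products of orthogonal projections, which proves the first claim. The case $\gamma=0$
proves the second.
\end{proof}

We will use direct sums of tensors. If each mode space is an orthogonal sum
$V_\iota=V_\iota'\oplus V_\iota''$, and if $\x'\in\bigotimes_\iota V_\iota'$ and
$\x''\in\bigotimes_\iota V_\iota''$, we write $\x'\oplus\x''$ for their sum. Its
matricizations are block diagonal. Hence its nonzero singular values at each cut are those
of $\x'$ together with those of $\x''$, and $|\x'\oplus\x''|=\max(|\x'|,|\x''|)$.

\subsection{Construction of the initial tensor}

Let $\ell$ be the first index with $c_\ell\notin\{0,1\}$, so that $1\le\ell<s$. Set
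\[
w=2\cdot3^\ell,\qquad A=\sum_{j=1}^s|a_j|,\qquad M=3A\sqrt w,\qquad
\beta=\min\Big(1,\frac{|c_\ell(1-c_\ell)|}{|1-c_\ell|+3|c_\ell|}\Big),
\]
and $\nu=288\,w\beta^{-2}(3M/\beta)^{2\ell}$. Given $J\geq s$ and $d\ge\nu J$, let $m$ be the
largest integer with $(4m+2)J\le d$. Then $m\ge1$ and $m+1\ge d/(8J)$. Define
\[
\mu=\Big(1+\frac1m\Big)^m\in[2,3),\qquad \theta=\mu\sqrt{\frac w{m+1}},\qquad
\Lambda=\Big(\frac\beta{2\theta}\Big)^{1/\ell}.
\]
Since $\Lambda^{2\ell}\ge\beta^2(m+1)/(36w)\ge\beta^2d/(288\,wJ)$, we have
\begin{equation}
\label{scales}
\theta\Lambda^\ell=\frac\beta2,\qquad
\Lambda\ge\frac{3M}\beta\Big(\frac d{\nu J}\Big)^{1/(2\ell)}\ge\frac{3M}{\beta}.
\end{equation}

Let $\bm e_1,\bm e_2,\dots$ denote standard basis vectors, and consider the tensors with two modes
\[
\bm\phi=\bm e_1\otimes\bm e_1+m^{-1/2}\bm e_2\otimes\bm e_2,\qquad
\bm\phi_0=\bm e_1\otimes\bm e_1,\qquad
\bm\psi=\sum_{n=1}^w\bm e_n\otimes\bm e_n .
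\]
The first two have size $2\times2$, and the third has size $w\times w$. For
$1\le i\le J$ define
\[
\bm u_i=\bm\phi^{\otimes m}\otimes\bm\psi\otimes\bm\phi^{\otimes m},\qquad
\bm u_i^0=\bm\phi_0^{\otimes m}\otimes\bm\psi\otimes\bm\phi_0^{\otimes m}.
\]
We regard these as tensors with $d$ modes in the following way. Their first $2m+1$ modes
are placed, in order, at the positions $(i-1)(2m+1)+1,\dots,i(2m+1)$. Their last $2m+1$ modes
are placed, in order, at the positions $d+1-i(2m+1),\dots,d-(i-1)(2m+1)$. All remaining modes
have size one.

We call a cut a \emph{pair cut} of generation $i$ if it separates the two modes of a
factor $\bm\phi$ of $\bm u_i$, and a \emph{link cut} of generation $i$ if it separates the two
modes of its factor $\bm\psi$. Different generations have no pair cut in common, and
\begin{equation}
\label{nested}
\text{a pair cut of generation $i$ is a link cut of every generation $i'<i$.}
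\end{equation}
Since $\|\bm\phi^{\otimes m}\|_2^2=\mu$, the nonzero singular values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Cut & $\bm u_i$ & $\bm u_i^0$\\
\hline
pair cut of generation $i$ & $\mu\sqrt{wm/(m+1)}$ and $\theta$ & $\sqrt w$\\
link cut of generation $i$ & $\mu$ ($w$ times) & $1$ ($w$ times)\\
any other cut & $\mu\sqrt w$ & $\sqrt w$\\
\hline
\end{tabular}
\end{center}
We call the singular value $\theta$ \emph{weak} and all the others \emph{regular}, and we use
the same words for multiples of $\bm u_i$ and $\bm u_i^0$. The regular values lie in
$[1,3\sqrt w]$. At each cut, $\bm u_i$ and $\bm u_i^0$ have the same number of them.

\begin{lemma}[Rank doubling]
\label{lem:doubling}
At every link cut of generation $i$, the tensor $(1-c_\ell)\bm u_i^0+c_\ell\bm u_i$ has $2w$
singular values greater than or equal to $\beta$.
\end{lemma}

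\begin{proof}
The tensor $\bm\phi^{\otimes m}-\bm\phi_0^{\otimes m}$ is orthogonal to
$\bm\phi_0^{\otimes m}$ and has norm $\zeta=\sqrt{\mu-1}\ge1$. In suitable orthonormal bases, the
nonzero part of the matricization therefore consists of $w$ diagonal blocks equal to
\[
\bm G=(1-c_\ell)\begin{bmatrix}1&0\\0&0\end{bmatrix}
+c_\ell\begin{bmatrix}1&\zeta\\ \zeta&\zeta^2\end{bmatrix}.
\]
We have $|\det\bm G|=|c_\ell(1-c_\ell)|\zeta^2$ and $\sigma_1(\bm G)\le|1-c_\ell|+3|c_\ell|$. Hence
$\sigma_2(\bm G)\ge\beta$.
\end{proof}

Let $\g_i$ be the direct sum of $3^i$ copies of $\Lambda^i\bm u_i$. Let $\g_i^0$ be the
direct sum, in the same spaces, of $3^i$ copies of $\Lambda^i\bm u_i^0$. We set
\[
\g=\g_1\oplus\cdots\oplus\g_J,
\]
and we let $\bm r$ be the hierarchical rank of $\g$, so that $\g\in\Hr$. The leaf ranks of $\g$
equal its mode sizes. All ranks and mode sizes are at most
$w\sum_{i\le J}3^i\le3^{J+\ell+1}\le3^{J+s}$. The starting values are
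\begin{equation}
\label{start}
\f_k=\bigoplus_{i\le k}\g_i^0\oplus\bigoplus_{i>k}\g_i\in\Hb,\qquad 0\le k<s .
\end{equation}
Here and below, generation indices are restricted to $1\le i\le J$.

\subsection{Evolution of the generations}

The next lemma says that generation $k$ loses all its weak terms at step $k$. Older
generations are only controlled in norm.

\begin{lemma}[Form of the numerical solution]
\label{lem:cascade}
For $0\le k\le J$, the solution of \eqref{zero} with $\Tr=\Tr^{\rm SVD}$ and starting values
\eqref{start} has the form
\begin{equation}
\label{form}
\f_k=\bm z_k\oplus\bigoplus_{k-\ell<i\le k}\g_i^0\oplus\bigoplus_{i>k}\g_i,
\qquad |\bm z_k|\le M\Lambda^{k-\ell}.
\end{equation}
In each mode, $\bm z_k$ uses only the indices of the generations $i\le k-\ell$. It is absent
if $k\le\ell$.
\end{lemma}

\begin{proof}
The starting values have this form. Let $s\le k\le J$, assume \eqref{form} for all smaller
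indices, and put $k_0=k-\ell\ge1$. Then $\x_k=\sum_ja_j\f_{k-j}$ splits as $\x'\oplus\x''$,
where $\x'$ uses the indices of the generations $i\le k_0$, and $\x''$ uses those of the
generations $i>k_0$.

We first describe these two parts. Generation $k-n$, with $0\le n\le\ell$, appears in
$\f_{k-j}$ as $\g_{k-n}^0$ if $j\le n$, and as $\g_{k-n}$ if $j>n$. It therefore appears in $\x_k$
as the direct summand
\begin{equation}
\label{mix}
(1-c_n)\g_{k-n}^0+c_n\g_{k-n}.
\end{equation}
Since $c_n\in\{0,1\}$ for $n<\ell$, each generation $i$ with $k_0<i\le k$ appears in $\x''$ as
$\g_i$ or as $\g_i^0$. Each generation $i>k$ appears as $\g_i$. The part of $\f_{k-j}$ that
contributes to $\x'$ is a direct sum of $\bm z_{k-j}$ and of tensors $\g_i$ or $\g_i^0$ with
$i\le k_0$. As $\Lambda\ge A$, its norm $|\cdot|$ is at most
$\max(M\Lambda^{k_0-1},3\sqrt w\Lambda^{k_0})=3\sqrt w\Lambda^{k_0}$. Consequently
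\begin{equation}
\label{old}
|\x'|\le M\Lambda^{k_0}.
\end{equation}
By \eqref{scales}, the nonzero singular values of $\x''$ satisfy the following bounds.
\begin{itemize}
\item[(a)] The regular ones are at least $\Lambda^{k_0+1}>M\Lambda^{k_0}$.
\item[(b)] The weak ones of a generation $i>k$ equal
$\theta\Lambda^i\ge\frac12\beta\Lambda^{k_0+1}>M\Lambda^{k_0}$.
\item[(c)] The weak ones of a generation $i\le k$ equal
$\theta\Lambda^i\le\frac12\beta\Lambda^{k_0}<M\Lambda^{k_0}$.
\end{itemize}

Next, we determine which of them are kept at a cut $\gamma$. By \eqref{old}, the values of types
(a) and (b) are strictly larger than all other singular values of $\x_k^{(\gamma)}$. There are
at most $r_\gamma=\operatorname{rank}\g^{(\gamma)}$ of them, so they are all kept.

Values of type (c) can occur only if $\gamma$ is a pair cut of a generation $i$ with
$k_0<i\le k$. At such a cut there are no values of type (b). By \eqref{nested}, the number of
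values of type (a) is
\[
r_\gamma-3^i-w\sum_{i'\le k_0}3^{i'}\ \ge\ r_\gamma-3^k-\tfrac32w3^{k_0}
\ =\ r_\gamma-2w3^{k_0}.
\]
The cut $\gamma$ is a link cut of generation $k_0$. By \eqref{mix} with $n=\ell$ and
Lemma~\ref{lem:doubling}, that generation supplies $2w3^{k_0}$ further singular values of size at
least $\beta\Lambda^{k_0}$. Thus at least $r_\gamma$ singular values of $\x_k^{(\gamma)}$ are strictly
larger than those of type (c). All values of type (c) are therefore discarded.

By Lemma~\ref{lem:contraction}, we may omit singular vectors with singular value zero from
$\bm P_\gamma$. The range of $\bm P_\gamma$ then lies in the column space of $\x_k^{(\gamma)}$,
contains the singular vectors of types (a) and (b), and is orthogonal to those of type (c).
It is thus the sum of the span of the former and of a subspace spanned by left singular vectors of
$\x'^{(\gamma)}$. It follows that $\bm P_1\cdots\bm P_{d-1}$ acts separately on $\x'$ and on each
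copy of $\Lambda^i\bm u_i$ or $\Lambda^i\bm u_i^0$ in $\x''$.

The image $\bm z_k$ of $\x'$ satisfies $|\bm z_k|\le M\Lambda^{k_0}$, by
Lemma~\ref{lem:contraction} and \eqref{old}. A copy with no singular value of type (c) is left
unchanged. It remains to consider a copy of $\Lambda^i\bm u_i$ with $k_0<i\le k$. We apply the
projections in the order $\gamma=d-1,\dots,1$. Suppose that, when $\gamma$ is reached, exactly the
factors $\bm\phi$ lying to the right of $\gamma$ have been replaced by $\bm\phi_0$. These
replacements do not change the column space at $\gamma$. If $\gamma$ is not a pair cut of
generation $i$, then $\bm P_\gamma$ keeps this column space and has no effect. If it is a pair cut, write
$\bm u_i=\bm h\otimes\bm\phi\otimes\bm h'$, with $\bm\phi$ in the modes $\gamma,\gamma+1$. Then
$\bm P_\gamma$ projects onto the span of $\bm h\otimes\bm e_1$, and so it replaces this factor $\bm\phi$ by
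$\bm\phi_0$. The final result is $\Lambda^i\bm u_i^0$, which proves \eqref{form}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svd}]
Put $D=\|\bm u_i-\bm u_i^0\|_2$ and $Z=\sqrt3\,\Lambda$. Then $D^2=w(\mu^2-1)$ and
$\|\bm u_i\|_2^2=w\mu^2\le\frac43D^2$. Since $Z^2\ge3$, summing geometric series gives
\[
0<\delta^2=D^2\sum_{i=1}^{s-1}Z^{2i}\le\tfrac32D^2Z^{2(s-1)},\qquad
\|\g\|_2^2\le\tfrac43D^2\sum_{i=1}^JZ^{2i}\le2D^2Z^{2J}.
\]
By Lemma~\ref{lem:cascade}, $\|\f_J-\g\|_2\ge\|\g_J^0-\g_J\|_2=DZ^J$. This proves the second
inequality in \eqref{lower}. It also gives
\[
\|\f_J-\g\|_2\ge\sqrt{2/3}\,Z^{J-s+1}\delta\ge\Lambda^{J-s+1}\delta,
\]
and the first inequality follows from \eqref{scales} and $\ell<s$.
\end{proof}

\section{Classification of multistep step-truncation schemes}
\label{sec:classification}

Theorems~\ref{thm:convergence} and \ref{thm:svd} together decide which strongly stable
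formulas can be used with the HOSVD in all formats.

\begin{corollary}[Adams barrier for SVD-ST]
\label{cor:barrier}
For a strongly stable formula of order $p\ge1$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The formula is of Adams type.
\item[\rm(ii)] There are $C,h_0>0$, depending only on the formula, such that SVD-ST
satisfies \eqref{bound} with $\kappa=\sqrt{2d-3}$ in every format, whenever {\rm(A1)--(A2)}
hold, $\kappa L\dt\le h_0$, and the right hand side of \eqref{bound} is at most $R/4$.
\item[\rm(iii)] There are an exponent $q$ and constants $C_1,C_2,\dots$ with the following
property. In every format with ranks and mode sizes at most $B$, and for all $\f(0)\in\Hr$
and all starting values in $\Hb$, SVD-ST applied to $d\f/dt=0$ satisfies
\[
\sup_k\|\f_k-\f(0)\|_2\le C_B\,d^{\,q}\,\delta .
\]
\end{itemize}
\end{corollary}

\begin{proof}
That (i) implies (ii) was shown in section~\ref{sec:adams}. If (ii) holds, we take $\N=0$,
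$L=E=K=0$, and $R$ and $T$ arbitrarily large. This gives (iii) with $q=0$.

Suppose now that (i) fails. Then $c$ has degree $n\ge1$. Since $c(0)=1$ and all roots of $c$
lie outside the closed unit disk, we have $0<|c_n|<1$. Hence Theorem~\ref{thm:svd} applies.
Given $q$, fix $J\geq s$ with $J-s+1>2sq$ and put $B=3^{J+s}$. For large $d$, the first inequality in
\eqref{lower} contradicts (iii).
\end{proof}

Table~\ref{tab:summary} collects the results for some common formulas. For BDF2, BDF3 and the
SSP formula the comparison between the two truncations is direct. On the data of
Theorem~\ref{thm:svd} the error of B-ST stays below $C\delta$, with $C$ independent of $d$, while
that of SVD-ST reaches $e^{cd}\delta$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Formula & B-ST & SVD-ST\\
\hline
Adams type & $O(1)$ & $O(1)$\\
BDF2, BDF3, SSP (Sec.~\ref{sec:examples}) & $O(1)$ & at least $e^{cd}$\\
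BDF4 & not decided & at least $e^{cd}$\\
BDF5, BDF6 & infinite for $d=2$ & infinite for $d=2$\\
\hline
\end{tabular}
\caption{Worst-case amplification of the starting error for $d\f/dt=0$, over all formats with
$d$ modes and all numbers of steps. The exponential lower bounds hold for large $d$.}
\label{tab:summary}
\end{table}

\begin{remark}
Theorem~\ref{thm:svd} is a worst-case asymptotic statement. We have not optimized $\nu$, and the
value used in the proof exceeds $10^9$ for BDF2. The theorem determines which error bounds can
hold, and it does not predict a failure of BDF2 in moderate dimension. Its proof uses the
linear tree and the operator \eqref{hosvd}. It does not cover balanced trees, or sequential rounding
\cite{Oseledets}, in which each projection is computed from the result of the previous one. For best
truncation our classification is incomplete. In particular, BDF4 has $c(1)=12/25<1/2$, so
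Theorem~\ref{thm:convergence} does not apply to it, and we have no counterexample for it either.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}

Let $\bm y(\tau)=\varphi_\tau(\g)$ and $D(\tau)=\dist(\bm y(\tau),\Hb)$ for $0\le\tau\le\dt$. The
function $D$ is Lipschitz and $D(0)=0$. Moreover,
$\|\bm y(\tau)-\f(t+\tau)\|_2\le e^{L\tau}R/4\le R/2$. As long as $D(\tau)\le R/2$, a point
$\bm h\in\Hb$ nearest to $\bm y(\tau)$ therefore belongs to $\mathcal U$. For
$\varepsilon\downarrow0$,
\begin{align*}
D(\tau+\varepsilon)
&\le\|\bm y(\tau)+\varepsilon\N(\bm y(\tau))-\bm h-\varepsilon\N(\bm h)\|_2
+\dist(\bm h+\varepsilon\N(\bm h),\Hb)+o(\varepsilon)\\
&\le(1+\varepsilon L)D(\tau)+\dist(\bm h+\varepsilon\N(\bm h),\Hb)+o(\varepsilon).
\end{align*}
By (A2), $D'\le LD+E$ at every such $\tau$ where $D$ is differentiable. Gronwall's inequality
gives $D(\tau)\le E\tau e^{L\tau}\le2E\dt\le R/4$. Hence $D$ never reaches $R/2$, and the
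bound holds up to $\tau=\dt$.\qed

\end{document}
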